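# Causal Inference for High-Dimensional Time Series without Gaussianity, Recursiveness or Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a structural vector autoregression in which each variable is observed through an unknown increasing transformation and the independent shocks have unknown distributions. Contemporaneous feedback is allowed, and the number $K$ of variables can far exceed the sample size $n$. We construct a polynomial time estimator that uses only the ranks of each series. Up to a power of $s\ln(nK)$, where $s$ measures sparsity, it attains the rate $n^{-1/2}$ for all $K$ transformations, for the reduced form, and for the structural equation of every non-Gaussian shock. The reduced form may be dense. When all shocks are non-Gaussian and feedback loops are damped, we recover the directed causal graph exactly, including its cycles. No faithfulness condition is used.

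## 1 Introduction

Structural vector autoregressions (SVAR) are the main tool with which economists turn time series into statements about causes. Their conclusions depend on two choices that theory seldom settles: which variables enter the system, and on what scale each is measured. It is therefore desirable to have a method that copes with very many variables and gives the same answer in levels, in logarithms, or after any other increasing transformation.

Cordoni and Sancetta (2023) provided such a method when the transformed variables follow a Gaussian VAR. Gaussianity makes estimation possible, since the marginal distribution of each series then determines its transformation. It also removes most of the information about causal direction. The system has to be assumed recursive, its distribution has to be faithful to the graph, and even then only an equivalence class of graphs is identified. A market in which price and quantity respond to each other within the period is excluded. Non-recursive systems are the first open problem in their conclusion.

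We show that all three assumptions can be dropped without changing the exponent of the rate. With unknown shock distributions, the marginals no longer reveal the transformations, so the model contains $K$ unknown functions and $K$ unknown densities. Nevertheless, we estimate the transformations and the coefficients from ranks, in polynomial time, with error
$$
\frac{(s\ln(nK))^{C}}{\sqrt n}.
$$
Each structural equation with a non-Gaussian shock is recovered, whether or not it belongs to a cycle and whether or not the other shocks are Gaussian.

The difficulty is a circularity. The right scale for one variable is the scale on which its innovation is additive, and that innovation depends on the unknown scales of all the others. Three observations resolve this.

1. Each transformation solves a linear equation whose coefficients are moments of just two variables: the rank of the series and its ideal forecast.
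2. A calibrated forecast can replace the ideal one in these moments, at a cost equal to the square of its error. Forecasts accurate only to order $n^{-1/4}$ thus give transformations accurate to order $n^{-1/2}$.
3. Errors in different transformations add up almost as if they were uncorrelated. Alternating between forecasts and transformations is then a contraction, even when the reduced form is dense.

### 1.1 Relation to Other Work

Rank methods for high dimensional graphs were developed under a Gaussian copula by Liu et al. (2012) and Harris and Drton (2013). Fan et al. (2023) and Cordoni and Sancetta (2023) treat time series. From the latter we take the idea of placing sparsity on the precision matrix instead of the reduced form.

Identification through non-Gaussian shocks goes back to Comon (1994). It was used for causal graphs by Shimizu et al. (2006) and Lacerda et al. (2008), and for the SVAR by Moneta et al. (2013), Gouriéroux et al. (2017) and Lanne et al. (2017). High dimensional results include Wang and Drton (2020) for acyclic graphs and Oh et al. (2026) for graphs with feedback. These papers require linearity on the observed scale. Kolesár and Plagborg-Møller (2025) show how fragile the approach is under nonlinearity. Our estimator is immune to nonlinearity that comes from the scale of measurement.

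Models with transformed outputs are called post-nonlinear (Taleb and Jutten, 1999, Zhang and Hyvärinen, 2009). Keropyan et al. (2023) give a consistent rank estimator of the causal order for acyclic models of fixed dimension. Duffy and Mavroeidis (2026) prove that a general nonlinear SVAR is identified up to a rotation under a rank condition on the lags, and point out that this does not by itself give consistent estimation. Population identification in our model is essentially a consequence of these ideas. Our contribution is estimation. We know of no earlier consistent estimator for this model when $K$ exceeds $n$.

Horowitz (1996) and Chiappori et al. (2015) estimate a transformation at rate $n^{-1/2}$ from a ratio of derivatives of a conditional distribution function. The former needs regressors on a known scale, and the latter smooths over all regressors. Our linear equation is a weak form of their identity.

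The forecasting step is defensive forecasting (Vovk et al., 2005, Kakade and Foster, 2008). That calibration and orthogonality to the regressors suffice to predict in a single index model is due to Gollakota et al. (2023). The use of calibration to remove first order bias appears, for other problems, in van der Laan et al. (2024). We also use CLIME (Cai et al., 2011), diagonalization of cumulant matrices (Cardoso and Souloumiac, 1993), and the labelling of equations by cycle products of Rothenhäusler et al. (2015).

### 1.2 Outline of the Paper

Section 2 states the model and Section 3 gives the identifying equations. Section 4 describes the algorithms. Section 5 contains the assumptions and the theorems. Section 6 concludes, and the Appendix contains the proofs.

## 2 The Model

We observe $X_1,\dots,X_n\in\mathbb R^K$. There are strictly increasing functions $f_k$ such that $Z_{t,k}=f_k(X_{t,k})$ is stationary and
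$$
B_0Z_t=B_1Z_{t-1}+\dots+B_pZ_{t-p}+\xi_t. \tag{1}
$$
The shocks $\xi_{t,i}$ are independent over $t$ and $i$, with laws that do not depend on $t$. Each $Z_{t,k}$ and each $\xi_{t,i}$ is normalized to have mean zero and variance one. The $f_k$ are otherwise arbitrary, so $X_t$ need not have any moments.

Let $Y_t=(Z_{t-1}',\dots,Z_{t-p}')'$, $W_t=(Z_t',Y_t')'$ and $B=(B_0,-B_1,\dots,-B_p)$. If $\beta_i'$ is row $i$ of $B$, structural equation $i$ reads $\beta_i'W_t=\xi_{t,i}$. The reduced form is
$$
Z_t=m_t+\varepsilon_t,\qquad m_t=AY_t,\qquad A=B_0^{-1}(B_1,\dots,B_p),\qquad \varepsilon_t=B_0^{-1}\xi_t .
$$
With $B(z)=B_0-\sum_lB_lz^l$, the structural impulse responses of $Z$ are the coefficients of $B(z)^{-1}=\sum_{h\ge0}\Upsilon_hz^h$. The contemporaneous causal graph has an edge $l\to k$ when $l\ne k$ and $B_{0,kl}\neq0$. It may contain cycles.

## 3 Identification

Both lemmas in this section hold under the assumptions of Section 5.2.

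### 3.1 Identification of the Transformations

Fix $k$ and omit the subscripts $t,k$. Let $T$ be the logit of the distribution function of $X$, evaluated at $X$. Then $T$ is standard logistic, and $T=\tau(Z)$ where $\tau$ is the logit of the distribution function of $Z$. Finding $f$ amounts to finding $\tau^{-1}$. The conditional mean of $T$ given the past is
$$
S=u(m),\qquad u(x)=\mathbb E\,\tau(x+\varepsilon).
$$
For functions $a,b,v$ of one variable, define
$$
\mathcal L\psi(x,y)=a(x)\,\partial_x\psi(x,y)+b(x)\,\psi(x,y)+v(y)\,\partial_y\psi(x,y).
$$
With $q_m$ the density of $m$, put $a^*=u'\circ u^{-1}$, $b^*=(\ln q_m)'\circ u^{-1}$ and $v^*=\tau'\circ\tau^{-1}$.

**Lemma 1.** *The triple $(a^*,b^*,v^*)$ satisfies*
$$
\mathbb E\,\mathcal L\psi(S,T)=0 \tag{2}
$$
*for every locally Lipschitz $\psi$ whose gradient has polynomial growth. If a continuous triple $(a,b,v)$ of polynomial growth satisfies these equations, then $v$ is a multiple of $v^*$.*

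Since $(\tau^{-1})'=1/v^*$, this identifies the transformation. Equation (2) is linear in the unknown functions, and it is two dimensional however large $K$ is.

### 3.2 Identification of the Structural Equations

Let $\Sigma=\mathrm{Var}(W_t)$, and let $\Theta$ consist of the first $K$ columns of $\Sigma^{-1}$. Write $\Theta_1$ for the first $K$ rows of $\Theta$ and $\Theta_2$ for the rest. Put $U_t=\Theta'W_t$. For $r\geq4$ define the joint cumulants
$$
C^{r,k}_{l_1l_2l_3}=\mathrm{cum}(U_{t,k},\dots,U_{t,k},U_{t,l_1},U_{t,l_2},U_{t,l_3}),
$$
where $U_{t,k}$ is repeated $r-3$ times. For $\zeta\in\mathbb R^K$, let $C^{r,k}(\zeta)$ be the matrix with entries $\sum_{l_3}C^{r,k}_{l_1l_2l_3}\zeta_{l_3}$. Denote by $\kappa_{r,i}$ the $r$th cumulant of $\xi_{t,i}$, and by $e_i$ the $i$th unit vector.

**Lemma 2.** *We have $\Theta=B'B_0$, $A=-\Theta_1^{-1}\Theta_2'$ and $\mathrm{Var}(\varepsilon_t)=\Theta_1^{-1}$. The vectors $o_i=\Theta_1^{-1/2}B_0'e_i$ form an orthonormal basis, $\beta_i=\Theta\Theta_1^{-1/2}o_i$, and*
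$$
\Theta_1^{-1/2}C^{r,k}(\zeta)\Theta_1^{-1/2}=\sum_{i=1}^K\kappa_{r,i}B_{0,ik}^{\,r-3}(B_0\zeta)_i\;o_io_i'. \tag{3}
$$

## 4 Estimation Algorithms

Let $s$ be an upper bound on the sparsity, as defined in Assumption 3. Put
$$
\Lambda=s\ln(nK),\qquad L=\lceil\Lambda^2\rceil,\qquad J=\lceil\log_2n\rceil .
$$
The tuning parameters are an integer $\bar r\ge4$ and five powers $M_1,\dots,M_5$ of $\Lambda$. The target accuracy in round $j\le J$ is
$$
\delta_j=2^{-j}/M_4+M_5^3/\sqrt n .
$$

Cut the sample into $3J+2$ consecutive blocks of equal length $N$, discarding any remainder. A *new block* is the next unused one, and the same blocks serve all $k$. The average over the current block is $\mathrm{avg}$.

Write $[x]_M$ for $x$ truncated to $[-M,M]$. The *grid* consists of the multiples of $1/n$ in $[-L,L]$, and $H_\gamma(x)=\min\{1,n(x-\gamma)_+\}$. With $\hat F_k$ the empirical distribution function of series $k$ on the first block, define
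$$
\hat T_{t,k}=[\mathrm{logit}\,\hat F_k(X_{t,k})]_L .
$$
The data enter only through these ranks.

Algorithm 1 produces forecasts whose errors are nearly orthogonal to functions of each lagged rank, to functions of the forecast itself, and to the prediction from the previous round.

**Algorithm 1. Calibrated Forecasts for Series $k$.**

1. Form $\hat Y_t$ from the current estimates $\hat f_l$. On a new block compute a median $\hat\mu$ of $(\hat A\hat Y_t)_k$. Put $G_t=[(\hat A\hat Y_t)_k-\hat\mu]_{M_5}$.
2. Take a new block. The *features* at date $t$ are the following functions $h_t(x)$ of a candidate forecast $x\in[-L,L]$:
$$
1,\qquad H_\gamma(x),\qquad H_\gamma(\hat T_{t-i,l}),\qquad G_t/M_5,
$$
for $\gamma$ in the grid, $1\le i\le p$ and $l\le K$.
3. Go through the dates of the block in order. With $t'$ ranging over its earlier dates, put
$$
D_t(h)=\sum_{t'<t}\frac{h_{t'}(R_{t'})(\hat T_{t',k}-R_{t'})}{2L\sqrt N},\qquad \pi_t(x)=\sum_h\sinh(D_t(h))\,h_t(x).
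$$
Let the forecast $R_t$ be a zero of the piecewise linear function $\pi_t$. If there is none, let $R_t=L$ when $\pi_t>0$ and $R_t=-L$ when $\pi_t<0$.

Algorithm 2 solves the sample version of (2) on the same block. Its first step is a linear program.

**Algorithm 2. Estimation of $f_k$ in Round $j$.**

1. Find quadratic splines $a,b$ and a linear spline $v$, with knots on the grid, subject to the following constraints. At the knots, $|a|,|b|\le M_1$. Everywhere, $|a'|,|a''|,|b'|,|b''|,|v'|\le M_1$ and $1/M_1\le v\le M_1$. Finally,
$$
|\mathrm{avg}\,\mathcal L\psi(R_t,\hat T_{t,k})|\le M_2\delta_j
$$
for all $\psi=\psi_1(x)\psi_2(y)$ with $\psi_1\in\{1,x,x^2,x^3,(x-\gamma)_+^3\}$, $\psi_2\in\{1,y,(y-\gamma')_+\}$ and $\gamma,\gamma'$ in the grid.
2. Let $\hat\varphi_k$ be the function $y\mapsto\int_0^{[y]_L}dy'/v(y')$, standardized to have mean zero and variance one under the logistic law. Put $\hat f_k=\hat\varphi_k\circ\mathrm{logit}\circ\hat F_k$.

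**Algorithm 3. Estimation of the Reduced Form.** Start from $\hat A=0$ and $\hat f_k=0$. For $j=1,\dots,J$:

1. Run Algorithm 1 for all $k$, and then Algorithm 2 for all $k$.
2. On a new block form $\hat W_t$ from the $\hat f_k$, and put $\hat\Sigma=\mathrm{avg}\,\hat W_t\hat W_t'$.
3. For $k\le K$, let column $k$ of $\hat\Theta$ minimize $|\theta|_1$ subject to $|\hat\Sigma\theta-e_k|_\infty\le M_3\delta_j$.
4. Set to zero the entries of absolute value at most $\Lambda M_3\delta_j$. Replace $\hat\Theta_1$ by its symmetric part, and put $\hat A=-\hat\Theta_1^{-1}\hat\Theta_2'$.

**Algorithm 4. Estimation of the Structural Equations.**

1. Run Algorithm 3. On a new block compute the sample cumulants $\hat C^{r,k}_{l_1l_2l_3}$ of $\hat\Theta'\hat W_t$ for $4\le r\le\bar r$. Set to zero those of absolute value at most $M_4\delta_J$.
2. Draw $L$ independent standard Gaussian vectors $\zeta$. For every $r,k,\zeta$, diagonalize $\hat\Theta_1^{-1/2}\hat C^{r,k}(\zeta)\hat\Theta_1^{-1/2}$. Collect a unit eigenvector for each simple eigenvalue that is at least $\Lambda^{-\bar r}$ away from the others.
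3. Keep a maximal subcollection whose pairwise inner products are at most $1/2$ in absolute value. For each of its members $\hat o$, return $\hat\beta=\hat\Theta\hat\Theta_1^{-1/2}\hat o$.

The procedure stops if a program is infeasible or $\hat\Theta_1$ is not positive definite. It consists of linear programs, eigendecompositions and elementary function evaluations, whose number and size are polynomial in $n$ and $K$. The degree does not depend on $s$.

## 5 Asymptotic Analysis of the Algorithms

### 5.1 Additional Notation

For vectors, $|\cdot|_q$ is the $\ell_q$ norm. For matrices, $|\cdot|_{\rm op}$ is the largest singular value and $|\cdot|_\infty$ is the largest absolute entry. The symbols $\mathbb E$ and $\mathrm{Var}$ refer to the stationary law, with all estimated functions and matrices held fixed. We fix $p$, $\bar r$ and a constant $\omega>1$, and take $n\ge4$ and $K\ge2$.

### 5.2 Assumptions

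**Assumption 1** (Model). Equation (1) holds, and the singular values of $B(z)$ lie in $[1/\omega,\omega]$ for all complex $|z|\le1$.

**Assumption 2** (Shocks). Shock $i$ has density $e^{-V_i}$ on $\mathbb R$, where $V_i$ has six continuous derivatives and $|V_i^{(l)}|\le\omega$ for $2\le l\le6$. Moreover, for all $x$,
$$
\min\{\Pr(\xi_{t,i}\le x),\Pr(\xi_{t,i}>x)\}\le\omega e^{-V_i(x)}.
$$

**Assumption 3** (Sparsity). Each row and column of $B_0$ and of $\Theta$ has at most $s$ nonzero entries. Each row and column of $\Theta$ has $\ell_1$ norm at most $\omega$.

**Assumption 4** (Predictability). $\mathrm{Var}(m_{t,k})\ge1/\omega$ for every $k$.

**Assumption 5** (Tuning and dimension). $M_i=\Lambda^{c_i}$ for $i\le5$, and $n\ge\Lambda^{c_6}$. Each constant $c_i$ is large enough given $\omega$, $p$, $\bar r$ and the preceding constants.

### 5.3 Remarks on the Assumptions

**Assumption 2.** For suitable $\omega$, this covers Gaussian, logistic and normal inverse Gaussian shocks, and finite Gaussian mixtures. Symmetry and log-concavity are not needed. The latent shocks must have exponential or lighter tails, but this does not restrict the tails of the data.

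**Assumption 3.** Since $\Theta=B'B_0$, it is enough that the rows and columns of $B$ be sparse with bounded $\ell_1$ norms. The rows of $A$ need not be sparse, and their $\ell_1$ norms need not be bounded. The block of $\Sigma^{-1}$ that involves only lags is unrestricted.

**Assumption 4.** Some such condition is necessary. If a series is i.i.d. and independent of the others, its transformation is not identified. Cordoni and Sancetta (2023) bound the singular values of $A$ away from zero, which is stronger. Their model, with bounded $\omega$ and a faithful acyclic graph, satisfies Assumptions 1–4.

**Assumption 5.** Both $s$ and $\ln K$ may grow like small powers of $n$.

### 5.4 Estimation of the Transformations and the Reduced Form

Put $\epsilon_n=\Lambda^C/\sqrt n$, where $C$ is a large enough constant depending only on $\omega,p,\bar r,c_1,\dots,c_5$. The four theorems below hold simultaneously with probability at least $1-1/(nK)$. The first two do not require non-Gaussianity.

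**Theorem 1.** *Under Assumptions 1–5, the output of Algorithm 3 satisfies*
$$
\max_{k\le K}\mathbb E\,|\hat f_k(X_{t,k})-f_k(X_{t,k})|\le\epsilon_n .
$$

**Theorem 2.** *Under Assumptions 1–5,*
$$
|\hat\Theta-\Theta|_{\rm op}+|\hat A-A|_{\rm op}+|\hat\Theta_1^{-1}-\mathrm{Var}(\varepsilon_t)|_{\rm op}\le\epsilon_n .
$$

The exponent $1/2$ in Theorem 2 cannot be improved. It is already optimal for a directly observed scalar autoregression with a known shock distribution.

### 5.5 Estimation of the Structural Equations and the Causal Graph

Call shock $i$ *detectable* if $|\kappa_{r,i}|\ge1/\omega$ for some $4\le r\le\bar r$. By Marcinkiewicz's theorem, every non-Gaussian law that satisfies Assumption 2 is detectable for some $\bar r$ and $\omega$. A condition of this kind is needed, because two Gaussian shocks can be rotated without changing the distribution of the data.

**Theorem 3.** *Under Assumptions 1–5, each vector $\hat\beta$ returned by Algorithm 4 satisfies*
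$$
\min\{|\hat\beta-\beta_i|_2,\ |\hat\beta+\beta_i|_2\}\le\epsilon_n
$$
*for some $i$. Different vectors correspond to different $i$, and every $i$ with a detectable shock occurs.*

To draw a graph, we must decide which equation belongs to which variable. In a non-recursive system this requires a convention. Say that feedback is *damped* if $B_{0,kk}>0$ for all $k$ and, along every directed cycle of length $\ell$, the product of the edge weights $|B_{0,kl}|/B_{0,kk}$ is at most $(1-1/\omega)^\ell$. Every recursive system qualifies.

Given $K$ estimated equations, set to zero their contemporaneous coefficients of absolute value at most $\epsilon_n$. Order them to maximize the absolute product of the diagonal entries, which is a linear assignment problem. Choose signs that make the diagonal positive, and call the resulting $K\times K$ matrix $\hat B_0$. Put $(\hat B_1,\dots,\hat B_p)=\hat B_0\hat A$, and let $\hat\Upsilon_h$ be the implied impulse responses.

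**Theorem 4.** *Suppose that Assumptions 1–5 hold, all shocks are detectable, feedback is damped, and the nonzero entries of $B_0$ are at least $8\omega\epsilon_n$ in absolute value. Then $\hat B_0$ has the same zeros and signs as $B_0$, so the directed causal graph is recovered exactly. Moreover, for a constant $C'$ depending only on $\omega$ and $p$,*
$$
\sum_{l=0}^p|\hat B_l-B_l|_{\rm op}+\sum_{h\ge0}|\hat\Upsilon_h-\Upsilon_h|_{\rm op}\le C's\,\epsilon_n .
$$

The lower bound concerns only the structural coefficients themselves. Effects along different paths may cancel exactly.

## 6 Conclusion

A Gaussian copula is not needed for rank based causal inference in large dynamic systems. The dynamics reveal the scale of each variable at nearly the parametric rate. Non-Gaussian shocks then identify causal directions, including those within feedback loops.

The results concern rates and polynomial time computability. The power of $s\ln(nK)$ is large and has not been optimized, and we make no claim about performance at macroeconomic sample sizes. Sharp dependence on $s$, data-driven tuning, confidence intervals, and latent shocks with polynomial tails remain open.

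## Appendix: Proofs

### A.1 Conventions and Preliminary Facts

The letters $c,C$ denote positive constants. We write $x\lesssim y$ if $x\le\Lambda^Cy$. This exponent may depend on $\omega,p,\bar r$, and on $c_1,c_2,c_3$ once these have been fixed. It never depends on $c_4$, $c_5$, the series or the round. In particular, $N^{-1/2}\lesssim n^{-1/2}$. By Assumption 5, $n$ exceeds any required constant and $n^{-1/2}\le\delta_j\le1/M_4$.

Each probabilistic bound below fails with probability at most $(nK)^Ce^{-cL}$, and we use polynomially many of them. Since $L\ge\ln^2(nK)$, they hold together with probability at least $1-1/(nK)$. We work on this event. Let $\mathcal F_t$ be generated by the shocks up to date $t$.

By Assumption 1, $|B_l|_{\rm op}\le\omega$, and $|B(z)^{-1}|_{\rm op}\le2\omega$ for $|z|\le1+c$. Cauchy's formula gives $|\Upsilon_h|_{\rm op}\le Ce^{-ch}$. The bounds on the spectral density place the eigenvalues of $\Sigma$ in $[\omega^{-2},\omega^2]$.

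We use two facts about a product $\mu$ of two-sided exponential laws.

- It satisfies $\mathrm{Var}_\mu(h)\le4\int|\nabla h|_2^2\,d\mu$ (Bobkov and Ledoux, 1997).
- Every Borel set $E$ has Euclidean boundary measure at least $\min\{\mu(E),1-\mu(E)\}/(2\sqrt6)$ (Bobkov and Houdré, 1997).

The last condition in Assumption 2 says that the quantile map from the two-sided exponential law to each shock is $\omega$-Lipschitz. Hence, if a vector $Q$ is linear in the shocks and $|\mathrm{Var}(Q)|_{\rm op}\le C$, then
$$
\mathrm{Var}\,h(Q)\le C\,\mathbb E|\nabla h(Q)|_2^2. \tag{A.1}
$$

### A.2 Regularity of the Latent Distributions

Call a function *tempered* if it has six continuous derivatives, and it and these derivatives are bounded by $C(1+|x|)^C$.

**Lemma A.1.** *Let $q$ and $F$ be the density and distribution function of a linear combination of the shocks with variance in $[\omega^{-2},1]$. Then $0<q\le C$, $\ln q$ is tempered, and*
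$$
c\le\frac{q(z)}{F(z)(1-F(z))}\le C(1+z^2). \tag{A.2}
$$
*For every $k$, we have $\tau'\ge c$ and $u'\ge c$, and $\tau,u,\tau^{-1},u^{-1}$ are tempered.*

**Proof.** First take a finite combination $\alpha'\xi$. The lower bound in (A.2) is the isoperimetric inequality applied to $\{\alpha'\xi\le z\}$.

Let $P$ be the joint density of the shocks involved. Let $\partial$ denote differentiation in the direction $\theta=\alpha/|\alpha|_2^2$, and put $\Xi=\partial\ln P$. For $2\le l\le6$ we have $|\partial^l\ln P|\le\omega\sum_i|\theta_i|^l\le C$. Hence $P(x+h\theta)/P(x)$ lies between the two values $e^{h\Xi(x)\pm Ch^2}$. Integration over the hyperplane $\alpha'x=z$ gives
$$
q(z+h)+q(z-h)\ge2e^{-Ch^2}q(z)\,\mathbb E[\cosh(h\Xi)\mid\alpha'\xi=z].
$$
Integrating over $h\in[0,1]$ shows that $q\le C$. Taking $h=2$ then shows that $\mathbb E[e^{2|\Xi|}\mid z]\le C/q(z)$.

For $l\le6$, the ratio $\partial^lP/P$ is a polynomial of degree $l$ in $\Xi$ with bounded coefficients. The exponential moment justifies differentiation under the integral, and Jensen's inequality gives
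$$
|q^{(l)}(z)|/q(z)=\big|\mathbb E[\partial^lP/P\mid z]\big|\le C\big(1+|\ln q(z)|\big)^l .
$$
Also, $(\ln q)''=\mathbb E[\partial^2\ln P\mid z]+\mathrm{Var}(\Xi\mid z)\ge-C$. By Chebyshev's inequality, $q\ge3/16$ at some point of $[-2,2]$, and $|(\ln q)'|\le C$ there. Therefore $\ln q(z)\ge-C(1+z^2)$, and $\ln q$ is tempered. Moreover, $q$ changes by a bounded factor over a distance $1/(1+z^2)$. This gives the upper bound in (A.2).

For an infinite combination, the densities of the partial sums are convolutions with one fixed density that has six bounded continuous derivatives. They converge pointwise together with these derivatives, so the bounds pass to the limit.

The result applies to $Z$, $m$ and $\varepsilon$. For $Z$, we have $\tau'=q/(F(1-F))$ and $(\ln\tau')'=(\ln q)'+(2F-1)\tau'$, and $|\tau(0)|\le C$ by (A.2). Hence $\tau$ is tempered, and so is $u=\mathbb E\tau(\cdot+\varepsilon)$. Both have derivative at least $c$, so their inverses are tempered. ∎

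Since $T$ is logistic and $S$ is its conditional mean, $\mathbb Ee^{|T|/2}+\mathbb Ee^{|S|/2}\le C$. Hence all sample values satisfy $|T|,|S|\le L$ and $|Z|,|m|\lesssim1$. Likewise, for an integrand bounded by $\Lambda^C(1+|S|+|T|)^C$, the region outside $[-L,L]^2$ contributes at most $1/n$ to the expectation. We use this to extend functions from $[-L,L]$, or to hold them constant outside it, without further comment.

### A.3 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Since $m$ and $\varepsilon$ are independent, integration by parts in $m$ gives
$$
\mathbb E\,\frac{d}{dm}\psi(u(m),\tau(m+\varepsilon))=-\mathbb E\,\psi(S,T)(\ln q_m)'(m).
$$
This is (2).

For the converse, let $q$ and $q_\varepsilon$ be the densities of $Z$ and $\varepsilon$, and put $\ell=(\ln q_\varepsilon)'$. For bounded $g$ define
$$
\rho_g(z)=\frac1{q(z)}\int_{-\infty}^z\big(g-\mathbb Eg(Z)\big)q .
$$
By (A.2), $|\rho_g|\le C\sup|g|$. Also,
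$$
\rho_g'+\rho_g(\ln q)'=g-\mathbb Eg(Z). \tag{A.3}
$$
Suppose that $g$ has a bounded continuous derivative. Put
$$
\Psi(m,z)=\rho_g(z)+\int_0^z\rho_g(z')\ell(z'-m)\,dz'-d(m),
$$
where $d(m)$ is chosen so that $\int\Psi(m,z)q_\varepsilon(z-m)\,dz=0$. Thus $\mathbb E[\Psi\mid m]=0$. Differentiating this identity in $m$ and integrating by parts in $z$,
$$
\mathbb E[\partial_m\Psi\mid m]=-\int\partial_z\Psi\;q_\varepsilon(z-m)\,dz=-\int\partial_z\{\rho_g(z)q_\varepsilon(z-m)\}\,dz=0 .
$$
Since $\mathbb E[\ell(\varepsilon)\mid Z]=(\ln q)'(Z)$, equation (A.3) gives $\mathbb E[\partial_z\Psi\mid Z]=g(Z)-\mathbb Eg(Z)$.

Now put $\psi_g(x,y)=\Psi(u^{-1}(x),\tau^{-1}(y))$. The terms in $a$ and $b$ have mean zero, whatever these functions are. Hence
$$
\mathbb E\,\mathcal L\psi_g(S,T)=\mathrm{Cov}(\nu(Z),g(Z)),\qquad\nu=(v\circ\tau)/\tau' . \tag{A.4}
$$
If this vanishes for all $g$, then $\nu$ is constant, as claimed. ∎

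We record a bound for later use. If $|g|,|g'|\lesssim1$, then (A.3) and Lemma A.1 give
$$
|\partial_x^i\partial_y^l\psi_g(x,y)|\lesssim(1+|x|+|y|)^C,\qquad i\le4,\ l\le2. \tag{A.5}
$$
Indeed, these derivatives involve at most two derivatives of $\rho_g$ and five of $\ell$. In $d(m)$, the derivatives fall only on $\ell$ and $q_\varepsilon$.

**Proof of Lemma 2.** We have $\Sigma B'=\mathbb EW_t\xi_t'$. The top block of this matrix is $B_0^{-1}$ and the other blocks vanish. Hence $\Theta=B'B_0$, $\Theta_1=B_0'B_0$ and $U_t=B_0'\xi_t$. The formulas for $A$, $\mathrm{Var}(\varepsilon_t)$ and $\beta_i$ follow, and $\Theta_1^{-1/2}B_0'$ is orthogonal. By independence and multilinearity,
$$
C^{r,k}_{l_1l_2l_3}=\sum_i\kappa_{r,i}B_{0,ik}^{\,r-3}B_{0,il_1}B_{0,il_2}B_{0,il_3}, \tag{A.6}
$$
which gives (3). ∎

### A.4 Lemmas on Averages and Variances

**Lemma A.2.** *If $|h|\le1$ and $h$ is determined by the data preceding a block, then $|\mathrm{avg}\,h(W_t)-\mathbb Eh(W_t)|\lesssim n^{-1/2}$ on that block.*

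**Proof.** The shocks dated $t-L$ or earlier contribute to $W_t$ a vector $d_t$ with $\mathbb E|d_t|_2^2\le CKe^{-cL}$. The map from $(\xi_t,\dots,\xi_{t-p})$ to $W_t$ has an inverse with bounded norm. Adding $d_t$ is therefore equivalent to shifting these shocks by a vector of norm at most $C|d_t|_2$.

Since $\mathbb E(V_i')^2=\mathbb EV_i''\le\omega$, such a shift changes their law by at most $C\sqrt K|d_t|_2$ in total variation. By Markov's inequality, the law of $W_t$ given $\mathcal F_{t-L}$ is within $1/n$ of the stationary law, outside an event of the permitted probability.

Discard the first $L$ dates of the block. The remaining terms $h(W_t)-\mathbb E[h(W_t)\mid\mathcal F_{t-L}]$ split, according to $t$ modulo $L$, into $L$ bounded martingale difference sequences. Apply Azuma's inequality to each. ∎

Apply the lemma to indicators at $n$ equally spaced quantiles. On every block, the empirical distribution functions of $T_{t,k}$ and $S_{t,k}$ are then uniformly within $\lesssim n^{-1/2}$ of the true ones. In particular, this holds for $\hat F_k$.

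For $y\in[-L,L)$, the indicators of $\hat T_{t,k}>y$ and $T_{t,k}>y$ can differ only when the population rank of $X_{t,k}$ lies in a given interval of length $\lesssim n^{-1/2}$. Hence
$$
\sup_{-L\le y<L}\mathrm{avg}\,\big|1\{\hat T_{t,k}>y\}-1\{T_{t,k}>y\}\big|\lesssim n^{-1/2},\qquad\mathrm{avg}\,|\hat T_{t,k}-T_{t,k}|\lesssim n^{-1/2}. \tag{A.7}
$$
The second bound follows by integrating the first. The same bounds hold for lagged values, and with $\mathbb E$ in place of $\mathrm{avg}$.

The next lemma controls sums of errors in the estimated transformations. These errors are discontinuous, so (A.1) does not apply to them directly.

**Lemma A.3.** *For measurable functions $g_k=g_k(Z_{t,k})$ of at most linear growth,*
$$
\mathrm{Var}\Big(\sum_kg_k\Big)\lesssim\sum_k\Big\{\mathbb Eg_k^2+n^{-1}(\mathbb Eg_k^4)^{1/2}\Big\}.
$$

**Proof.** Call two indices neighbours if some row of $B_0$ is nonzero at both. Each index has fewer than $s^2$ neighbours. The indices can therefore be split into at most $s^2$ classes, none of which contains two neighbours. It suffices to treat one class $I$.

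The density of $\varepsilon_t$ is proportional to $\exp\{-\sum_iV_i((B_0\varepsilon)_i)\}$. Given $m_t$ and $(\varepsilon_{t,l})_{l\notin I}$, the variables $Z_{t,k}$ with $k\in I$ are thus independent. The mean conditional variance of $\sum_{k\in I}g_k$ is at most $\sum_k\mathbb Eg_k^2$.

Let $h_k$ be the conditional mean of $g_k$. Up to a normalizing term, the conditional log density of $Z_{t,k}$ at $z$ is
$$
-\sum_{i:B_{0,ik}\ne0}V_i\Big(B_{0,ik}(z-m_{t,k})+\sum_{l\ne k}B_{0,il}\varepsilon_{t,l}\Big).
$$
It involves at most $s^2$ conditioning variables. Its derivative in any of them is $C$-Lipschitz in $z$, because $|V_i''|\le\omega$ and $|B_0|_{\rm op}\le\omega$. The corresponding derivative of $h_k$ is the conditional covariance of $g_k$ with this Lipschitz function. Differentiation under the integral is allowed, as (A.2) makes the shock densities decay exponentially. The square of each partial derivative of $h_k$ is thus at most
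$$
C\,\mathrm{Var}(g_k\mid\cdot)\,\mathrm{Var}(Z_{t,k}\mid\cdot).
$$
Each conditioning variable enters at most $s^2$ of the $h_k$. By (A.1),
$$
\mathrm{Var}\Big(\sum_{k\in I}h_k\Big)\le Cs^4\sum_{k\in I}\mathbb E\big[\mathrm{Var}(g_k\mid\cdot)\,\mathrm{Var}(Z_{t,k}\mid\cdot)\big].
$$
The $l$th moment of $\mathrm{Var}(Z_{t,k}\mid\cdot)$ is at most $\mathbb EZ_{t,k}^{2l}\le(Cl)^{2l}$. Hence this variance exceeds $L^2$ with probability at most $e^{-cL}$. Split the expectation according to that event, and use the Cauchy–Schwarz inequality on it. ∎

### A.5 Lemmas on the Forecasts

We first approximate the rows of $A$. Expand
$$
A=-\omega^{-2}\sum_{i\ge0}(I-\omega^{-2}\Theta_1)^i\,\Theta_2'.
$$
Truncation after $i$ terms leaves an operator norm error of at most $Ce^{-ci}$, and gives rows with $\ell_1$ norm at most $C2^i$. Thus each row $A_k'$ has an approximation $w$ with
$$
|w|_1\le\sqrt{M_5},\qquad|A_k-w|_2\le\eta:=CM_5^{-c}. \tag{A.8}
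$$

Say that round $j$ *succeeds* if its output satisfies
$$
\max_k\mathbb E|\hat f_k(X_{t,k})-Z_{t,k}|+|\hat\Theta-\Theta|_{\rm op}+|\hat A-A|_{\rm op}\lesssim\delta_j . \tag{A.9}
$$
The constraints on $v$ ensure that $|\hat\varphi_k|\lesssim1$ and $|\hat\varphi_k'|\lesssim1$. Fix $k$, and write $T_t,\hat T_t,S_t,m_t$ for the $k$th coordinates.

**Lemma A.4.** *In every round, uniformly over functions $\chi$ on $[-L,L]$ whose supremum norm and Lipschitz constant are $\lesssim1$,*
$$
|\mathrm{avg}\,\chi(R_t)(S_t-R_t)|\lesssim n^{-1/2}. \tag{A.10}
$$
*Put $\sigma_1^2=\eta^2$ and $\sigma_j^2=\eta^2\delta_{j-1}+\delta_{j-1}^2$ for $j\ge2$. If $j=1$ or round $j-1$ succeeds, then in round $j$*
$$
\mathrm{avg}\,(S_t-R_t)^2\lesssim M_5^2n^{-1/2}+\sigma_j^2. \tag{A.11}
$$

**Proof.** *Step 1: orthogonality.* The choice of $R_t$ makes $\pi_t(R_t)(\hat T_t-R_t)\le0$. Each increment of $D_t(h)$ is at most $N^{-1/2}$ in absolute value. For $|z|\le1$,
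$$
\cosh(x+z)\le(1+z^2)\cosh x+z\sinh x .
$$
Hence $\sum_h\cosh D_t(h)$ grows by a factor of at most $1+1/N$ per date. It ends below $e$ times the number of features. It follows that $|\mathrm{avg}\,h_t(R_t)(\hat T_t-R_t)|\lesssim n^{-1/2}$ for every feature.

By (A.7) we may replace $\hat T_t$ by $[T_t]_L$. Since $h_t(R_t)$ is $\mathcal F_{t-1}$-measurable, Azuma's inequality lets us replace this by its conditional mean. By Markov's inequality, that mean is within $1/n$ of $S_t$. Thus
$$
|\mathrm{avg}\,h_t(R_t)(S_t-R_t)|\lesssim n^{-1/2}. \tag{A.12}
$$

The linear interpolant of $\chi$ on the grid has error $\lesssim1/n$. It is a combination of $1$ and the $H_\gamma$, with coefficients of $\ell_1$ norm $\lesssim1$. This proves (A.10), and the same bound with $\chi(\hat T_{t-i,l})$ in place of $\chi(R_t)$. Take $\chi=\hat\varphi_l$, and then $\chi=\tau_l^{-1}$ together with (A.7). We obtain
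$$
|\mathrm{avg}\,(Y_t-\hat Y_t)(S_t-R_t)|_\infty\lesssim n^{-1/2}. \tag{A.13}
$$

*Step 2: decomposition of $m_t$.* With $w$ from (A.8),
$$
m_t=\hat A_k'\hat Y_t+w'(Y_t-\hat Y_t)+\Delta_t,\qquad
\Delta_t=(A_k-\hat A_k)'Y_t+(\hat A_k-w)'(Y_t-\hat Y_t).
$$
We claim that $\mathrm{Var}(\Delta_t)\lesssim\sigma_j^2$. For $j=1$ this holds because $\Delta_t=(A_k-w)'Y_t$.

For $j\ge2$, the first term has variance $\lesssim\delta_{j-1}^2$ by (A.9). Each coordinate of $Y_t-\hat Y_t$ has second moment $\lesssim\delta_{j-1}$, by (A.9) and truncation, and fourth moment $\lesssim1$. Apply Lemma A.3 to each lag. The second term then has variance
$$
\lesssim|\hat A_k-w|_2^2\,\delta_{j-1}\lesssim(\eta^2+\delta_{j-1}^2)\delta_{j-1},
$$
which proves the claim.

Put $E_t=m_t-w'(Y_t-\hat Y_t)$ and $\bar\Delta=\mathbb E\Delta_t$, so that $\hat A_k'\hat Y_t=E_t-\Delta_t$. Since $|E_t|\lesssim\sqrt{M_5}$, we have $|E_t|\le M_5/4$. By Chebyshev's inequality and Lemma A.2, $|\Delta_t-\bar\Delta|\le M_5/4$ at more than half of the dates used for the median. Hence $\mu_0=\hat\mu+\bar\Delta$ satisfies $|\mu_0|\le M_5/2$.

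Now $G_t=[E_t-\mu_0-(\Delta_t-\bar\Delta)]_{M_5}$ and $|E_t-\mu_0|\le M_5$. Therefore
$$
m_t=\mu_0+w'(Y_t-\hat Y_t)+G_t+\tilde\Delta_t,\qquad|\tilde\Delta_t|\le\min\{|\Delta_t-\bar\Delta|,2M_5\}.
$$
By Lemma A.2, $\mathrm{avg}\,\tilde\Delta_t^2\lesssim\sigma_j^2+M_5^2n^{-1/2}$.

*Step 3: monotonicity.* On $u^{-1}([-L,L])$ we have $0<u'\lesssim1$. Hence
$$
\mathrm{avg}\,(S_t-R_t)^2\lesssim\mathrm{avg}\,(S_t-R_t)\big(m_t-u^{-1}(R_t)\big).
$$
Insert the decomposition of $m_t$. Use (A.12) for $\mu_0$ and $G_t$, (A.13) for the term in $w$, and (A.10) for $u^{-1}(R_t)$. The right side is
$$
\lesssim M_5n^{-1/2}+\big\{\mathrm{avg}\,(S_t-R_t)^2\cdot\mathrm{avg}\,\tilde\Delta_t^2\big\}^{1/2}.
$$
Solving this inequality gives (A.11). ∎

We next show that the forecast error enters the moments in (2) only through its square.

**Lemma A.5.** *Suppose that $\mathrm{avg}\,(S_t-R_t)^2\le\delta_j$. Let $|\chi_1|$, $|\chi_1'|$ and the Lipschitz constant of $\chi_1'$ be $\lesssim1$ on $[-L,L]$. Let $\chi_2$ be left continuous, with supremum norm and total variation $\lesssim1$ there. Uniformly over such functions,*
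$$
|\mathrm{avg}\,\chi_1(R_t)\chi_2(\hat T_t)-\mathbb E\chi_1(S)\chi_2(T)|\lesssim\delta_j .
$$

**Proof.** By linearity it suffices to take $\chi_2=1$, or $\chi_2=1\{\cdot>y\}$ with $y\in[-L,L)$. Put $Q(x)=\mathbb E[\chi_2(T)\mid S=x]$. In the second case,
$$
Q(x)=\Pr\big(\varepsilon>\tau^{-1}(y)-u^{-1}(x)\big).
$$
This is $C$-Lipschitz in $x$ and $y$ by Lemma A.1.

First replace $\hat T_t$ by $T_t$, using (A.7). Then replace $\chi_2(T_t)$ by $Q(S_t)$. This costs $\lesssim n^{-1/2}$ by Azuma's inequality when $\chi_1$ is $1$ or some $H_\gamma$, and $y$ is in the grid. Interpolation extends the bound to all $\chi_1$. It extends to all $y$ because a grid cell contains a fraction $\lesssim n^{-1/2}$ of the $T_t$.

Taylor's formula gives
$$
\big|\{\chi_1(S_t)-\chi_1(R_t)\}Q(S_t)-\chi_1'(R_t)Q(R_t)(S_t-R_t)\big|\lesssim(S_t-R_t)^2 .
$$
The linear term has average $\lesssim n^{-1/2}$ in absolute value, by (A.10) with $\chi=\chi_1'Q$. We are left with $\mathrm{avg}\,\chi_1(S_t)Q(S_t)$. This is within $\lesssim n^{-1/2}$ of its mean, by the bound on the empirical distribution function of $S_t$. ∎

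### A.6 Lemmas for One Round of Algorithm 3

**Lemma A.6.** *If $\mathrm{avg}\,(S_t-R_t)^2\le\delta_j$, then the program in Algorithm 2 is feasible, and every solution gives $\mathbb E|\hat f_k(X_{t,k})-Z_{t,k}|\lesssim\delta_j$.*

**Proof.** For splines satisfying the bounds in the program, each $\mathcal L\psi$ in the program is a sum of products covered by Lemma A.5.

Approximate $v^*$ by its linear interpolant. Approximate $a^*$ and $b^*$ by integrating the linear interpolants of their derivatives. By Lemma A.1 the errors are $\lesssim1/n$, and the bounds hold when $c_1$ is large. Equation (2) and Lemma A.5 show that this triple is feasible when $c_2$ is large.

Now take any solution. By Lemma A.5, $|\mathbb E\mathcal L\psi(S,T)|\lesssim\delta_j$ for each test function. The bound extends to all $\gamma,\gamma'\in[-L,L]$. Indeed, $T$ has a bounded density, so the expectation is Lipschitz in these arguments with constant $\lesssim1$.

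Let $|g|,|g'|\lesssim1$. Apply Taylor's formula with integral remainder to $\psi_g$, with four derivatives in $x$ and two in $y$. By (A.5), this represents $\psi_g$ on $[-L,L]^2$ as a signed mixture of the test functions, with total mass $\lesssim1$. The mixture can be differentiated once in either variable. From (A.4),
$$
|\mathrm{Cov}(\nu(Z),g(Z))|\lesssim\delta_j . \tag{A.14}
$$
By uniform approximation, the same holds for Lipschitz $g$. Hold $\nu$ constant outside $\tau^{-1}([-L,L])$. Then $\nu$, $1/\nu$ and $|\nu'|$ are all $\lesssim1$.

Let $\bar\nu=\mathbb E\nu(Z)$ and define $\Delta(z)=\int_0^z(\bar\nu/\nu-1)+\text{const}$, centred so that $\mathbb E\Delta(Z)=0$. On $\tau^{-1}([-L,L])$, the function $z+\Delta(z)$ is an increasing affine function of $\int_0^{\tau(z)}dy/v(y)$.

Let $\rho$ be the function $\rho_g$ associated with $g=\mathrm{sign}(\Delta)$. Integration by parts gives
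$$
\mathbb E|\Delta(Z)|=\int(\rho q)'\Delta=-\mathbb E\,\rho(Z)\Delta'(Z)=\mathrm{Cov}\Big(\nu(Z),\frac{\rho(Z)}{\nu(Z)}\Big).
$$
By (A.3), $\rho/\nu$ is bounded and Lipschitz on $\tau^{-1}([-L,L])$, with constants $\lesssim1$. Thus (A.14) gives $\mathbb E|\Delta(Z)|\lesssim\delta_j$.

By truncation, the variance of $Z+\Delta(Z)$ differs from one by $\lesssim\delta_j$. Standardization therefore gives $\mathbb E|\hat\varphi_k(T)-Z|\lesssim\delta_j$. Finally, replace $T$ by $\hat T$ using (A.7). ∎

**Lemma A.7.** *If $\mathrm{avg}\,(S_t-R_t)^2\le\delta_j$ for every $k$, then round $j$ succeeds. Moreover, each column of $\hat\Theta-\Theta$ has $\ell_1$ norm $\lesssim\delta_j$.*

**Proof.** Lemmas A.6 and A.2 and truncation give $|\hat\Sigma-\Sigma|_\infty\lesssim\delta_j$. Put $\lambda=M_3\delta_j$, with $c_3$ so large that $\omega|\hat\Sigma-\Sigma|_\infty\le\lambda$. Each true column of $\Theta$ is then feasible, so its estimate has no larger $\ell_1$ norm.

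Consequently, the error $d$ in a column satisfies $|\Sigma d|_\infty\le2\lambda$ and $|d|_1\le2\sqrt s|d|_2$. It follows that
$$
\omega^{-2}|d|_2^2\le d'\Sigma d\le4\lambda\sqrt s|d|_2,
$$
and hence $|d|_2\le\Lambda\lambda$.

After thresholding, the error is supported on the nonzero entries of $\Theta$, and its entries are at most $2\Lambda\lambda$ in absolute value. Symmetrization preserves both properties. The absolute row and column sums of the error, and so its operator norm, are $\lesssim\delta_j$. Since $\delta_j\le1/M_4$ and $c_4$ is large, $\hat\Theta_1$ is positive definite with bounded inverse. The bound on $\hat A$ follows. ∎

### A.7 Proof of Theorems 1 and 2

The factor hidden in (A.9) comes from Lemma A.7 and is the same in every round. The factor $D$ hidden in (A.11) is therefore also the same in every round. It does not depend on $M_4$ or $M_5$.

Choose $M_4\ge6D$. Then choose $M_5\ge3D$ so large that $D\eta^2\le1/(6M_4)$, which is possible by (A.8). With these choices, $DM_5^2n^{-1/2}\le\delta_j/3$ and $D\sigma_1^2\le\delta_1/3$. For $j\ge2$, we have $\delta_{j-1}\le2\delta_j$ and $\delta_{j-1}\le1/M_4$, so
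$$
D\sigma_j^2\le\big(\tfrac16+\tfrac16\big)\delta_{j-1}\le\tfrac23\delta_j .
$$
By induction, Lemma A.4 gives $\mathrm{avg}\,(S_t-R_t)^2\le\delta_j$ for all $k$, and Lemma A.7 shows that round $j$ succeeds.

Since $\delta_J\le2M_5^3/\sqrt n$, both theorems follow from (A.9) and the identity $\hat\Theta_1^{-1}-\Theta_1^{-1}=\hat\Theta_1^{-1}(\Theta_1-\hat\Theta_1)\Theta_1^{-1}$. ∎

### A.8 Proof of Theorem 3

By Lemma A.7, each coordinate of $\hat\Theta'\hat W_t$ is $\lesssim1$ in absolute value and is within $\lesssim\delta_J$ in mean of the corresponding coordinate of $U_t$. By truncation and Lemma A.2, the sample moments used in Algorithm 4 have error $\lesssim\delta_J$. The same holds for the cumulants, which are polynomials in these moments.

For large $c_4$, this error is below the threshold $M_4\delta_J$. By (A.6), each array $C^{r,k}$ has at most $s^4$ nonzero entries. After thresholding, its estimation error has at most $s^4$ nonzero entries, each at most $2M_4\delta_J$ in absolute value.

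All draws satisfy $|\zeta|_\infty\le L$. The inverse square root is Lipschitz in operator norm on symmetric matrices with eigenvalues bounded below by a positive constant. Hence each matrix in Step 2 is within $\epsilon=\Lambda^C/\sqrt n$ of the matrix (3), where this exponent may depend on $c_4$ and $c_5$. By Assumption 5, $\epsilon\Lambda^{\bar r}$ is as small as we wish.

*Every output is accurate.* We use the Davis–Kahan theorem in the form of Yu et al. (2015, Corollary 1). Suppose that two symmetric matrices differ by at most $\epsilon$ in operator norm, and the $l$th eigenvalue of one of them is at least $g$ away from its other eigenvalues. Then their $l$th unit eigenvectors differ, up to sign, by at most $2^{3/2}\epsilon/g$.

The $o_i$ form an eigenbasis of (3). Thus every collected vector is within $2^{3/2}\epsilon\Lambda^{\bar r}$ of some $\pm o_i$. By orthonormality, Step 3 keeps exactly one vector for each index that occurs. Lemma 2 and Theorem 2 give the bound on $\hat\beta$, after enlarging the exponent in $\epsilon_n$.

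*Every detectable shock occurs.* Let $|\kappa_{r,i}|\ge1/\omega$. Row $i$ of $B_0$ has norm at least $1/\omega$, so $|B_{0,ik}|\ge1/(\omega\sqrt s)$ for some $k$. For this $r$ and $k$, the eigenvalues in (3) are
$$
\lambda_l=\alpha_l(B_0\zeta)_l,\qquad\alpha_l=\kappa_{r,l}B_{0,lk}^{\,r-3}.
$$
At most $s$ of the $\alpha_l$ are nonzero. Hence there are at most $s$ distinct differences $\lambda_i-\lambda_l$ with $l\ne i$. Each is Gaussian, with standard deviation at least $|\alpha_i|/\omega\ge cs^{-(r-3)/2}$.

With probability at least $1/2$, all these differences exceed $2\Lambda^{-\bar r}$ in absolute value. This happens for one of the $L$ draws, except with probability at most $2^{-L}$. By Weyl's inequality, the corresponding estimated eigenvalue passes the test in Step 2. ∎

### A.9 Proof of Theorem 4

By Theorem 3, all $K$ rows are returned. Thresholding removes exactly the zero entries of $B_0$. Up to the sign of the row, each remaining entry has relative error at most $x=1/(8\omega)$.

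Consider an incorrect assignment that moves $\ell$ rows and has a nonzero diagonal product. For the true matrix, the ratio of its absolute product to the correct one is the product of the edge weights over the cycles of the permutation. This is at most $(1-1/\omega)^\ell$. For the estimated matrix, the ratio is therefore at most
$$
\Big\{\Big(1-\frac1\omega\Big)\frac{1+x}{1-x}\Big\}^\ell<1 .
$$
The correct assignment is selected, and the positive diagonal fixes the signs.

The matrix $\hat B_0-B_0$ has at most $s$ nonzero entries in each row and column, so $|\hat B_0-B_0|_{\rm op}\le s\epsilon_n$. Theorem 2 gives the bound for the lag matrices. Consequently $|\hat B(z)^{-1}-B(z)^{-1}|_{\rm op}\le Cs\epsilon_n$ for $|z|\le1+c$. Cauchy's formula yields $|\hat\Upsilon_h-\Upsilon_h|_{\rm op}\le Cs\epsilon_n(1+c)^{-h}$, and summing over $h$ completes the proof. ∎
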